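# Compressed Sensing with Prior Magnitudes: How Far Convex Regularization Can Go Beyond Maximizing Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a prior signal that gives each nonzero entry of a sparse vector in $\mathbb R^n$ up to an additive error of 1, but does not say which entries are nonzero. The support is i.i.d. with expected size $s$, the measurements are Gaussian and noiseless, and the regularizer is chosen without seeing the matrix. Maximizing correlation then attains the Donoho–Tanner threshold for nonnegative signals. We construct convex regularizers that break this threshold, and we prove a matching lower bound for all convex regularizers. Let $H$ be the entropy of the support given the number of nonzero entries in each octave of the prior. If $s\ge\log n$ and $H\gg s\log\log n$, the best convex regularizer needs $(2+o(1))H$ measurements. For a geometric prior with a large ratio, one regularizer needs barely more than one measurement per nonzero entry. Such gains require an exponential dynamic range: if $s\ge\log n$, the ratio $s/n$ is fixed or tends to zero, and the prior occupies $o(s)$ octaves, then maximizing correlation is optimal to first order among all convex regularizers.

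## I. Introduction

Let $x^\star\in\mathbb R^n$ be sparse and let $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$ has independent standard normal entries. Convex methods estimate $x^\star$ by solving
$$\min_z f(z)\quad\text{s.t.}\quad Az=y. \tag{1}$$
When a related signal $\phi$ is available, it can be built into $f$. Mota, Deligiannis and Rodrigues [3] add an $\ell_1$ or squared $\ell_2$ distance from $\phi$ to the $\ell_1$ norm. Zhang, Cui and Liu [1], [2] *maximize correlation*, that is, they take
$$f(z)=\|z\|_1-\langle\sigma,z\rangle \tag{2}$$
for a shift $\sigma$ obtained from the prior. Díaz et al. [4] optimize the weights of a weighted $\ell_1$ norm. All these functions are separable. We ask how many more measurements could be saved by an arbitrary convex $f$.

We use a model in which the prior describes the values but not the support. The *template* $\phi$ satisfies $|\phi_i|\ge2$, and
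$$x_i^\star=\xi_ia_i,\qquad |a_i-\phi_i|\le1. \tag{3}$$
The $\xi_i$ are independent Bernoulli variables with mean $p=s/n$, the vector $a$ has a density, and $\xi,a,A$ are independent. A *regularizer* is a Borel convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. It may depend on $\phi$, $p$ and the law of $a$, but not on $A$ or $y$.

An *octave* is a nonempty set of the form $\{i:2^k\le|\phi_i|<2^{k+1}\}$. Let $L$ be the number of octaves, let $n_i$ be the size of the octave containing $i$, and put
$$H=p\sum_{i=1}^n\log\min\{n_i,1/p\}. \tag{4}$$
Up to $O(s)$, this is the entropy in the abstract. We prove three results.

1. For the template $\phi_i=nb^i$, with an integer $b\ge4$, one regularizer has threshold at most $k(1+18b^{-2}\log(nb^2/k))$ on every support of size $k$ (Theorem 1).
2. For every template with $H\gg s\log\log n$, and for $s\ge\log n$, the best threshold over all regularizers is $(2+o(1))H$ (Theorem 2).
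3. When $s$ and $n-s$ tend to infinity, (2) is optimal to first order among real-valued separable regularizers. It is optimal among all regularizers if $L=o(s)$, $s\ge\log n$, and $p$ is fixed or tends to zero (Theorem 3).

The closest lower bounds are those of Celentano and Montanari [5]. They concern proportional dimensions and signals described by one fixed scalar distribution, and they impose a width condition on the penalty. Rotationally invariant designs are treated in [6]. Traonmilin, Vaiter and Gribonval [7] study the optimality of the $\ell_1$ norm through restricted isometry criteria, and they suggest an analysis by statistical dimension. Our general lower bounds need no condition on the penalty beyond convexity. Our examples show that independence of the coordinates does not by itself force the Donoho–Tanner barrier.

Known, widely spread magnitudes help sequential greedy decoders [8]. To our knowledge, it has not been shown before that they let a convex regularizer fixed in advance cross this barrier. Our regularizers have exponentially many pieces, and we make no claim about their computational cost.

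## II. Performance Guarantees and Limits

We first collect the geometric tools, and then give the constructions and the lower bounds.

### A. Preliminaries

By changing the signs of coordinates, we assume $\phi_i\ge2$. Thus $a_i\ge1$, and within one octave the $a_i$ differ by a factor of at most 5. We write $I$ for the support and call its elements *active*. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one, uniformly in the template, the law of $a$ and the regularizer. Logarithms are natural unless a base is shown.

We say that $f$ *recovers* $x^\star$ if $f(x^\star)<\infty$ and $x^\star$ is the unique solution of (1). The *tangent cone* is
$$\mathcal T_f=\{d:f(x^\star+td)\le f(x^\star)\text{ for some }t>0\}.$$
When $f(x^\star)<\infty$, recovery is equivalent to $\mathcal T_f\cap\ker A=\{0\}$.

Let $g\sim N(0,I_n)$. The *statistical dimension* of a convex cone $\mathcal C$ is
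$$\delta(\mathcal C)=\mathbb E\|\Pi_{\overline{\mathcal C}}\,g\|_2^2=n-\mathbb E\operatorname{dist}^2(g,\mathcal C)=\mathbb E\sup_{h\in\mathcal C}\big(2\langle g,h\rangle-\|h\|_2^2\big). \tag{5}$$
It is monotone under inclusion and additive over orthogonal products. Since $t\,\partial f(x^\star)$ lies in the polar of $\mathcal T_f$, we have [9], [10]
$$\delta(\mathcal T_f)\le\mathbb E\operatorname{dist}^2(g,t\,\partial f(x^\star)),\qquad t\ge0. \tag{6}$$

**Proposition 1** ([10, Theorems 6.1 and 7.1]). *Let $\mathcal C$ be a convex cone with $\delta=\delta(\mathcal C)$, and let $\lambda>0$. If $m\ge\delta+\lambda$, then $\mathcal C\cap\ker A=\{0\}$ with probability at least $1-4\exp(-\lambda^2/(8\delta+8\lambda))$. If $m\le\delta-\lambda$, then $\mathcal C\cap\ker A\ne\{0\}$ with at least this probability.*

It therefore suffices to estimate $\delta(\mathcal T_f)$ to first order, provided the estimate tends to infinity.

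**Proposition 2** (Talagrand [11]). *Let $X$ have independent coordinates, each confined to an interval of length $\Delta$. For every Borel set $E$ with $\mathbb P(X\in E)>0$,*
$$\mathbb E\exp\big(\operatorname{dist}^2(X,\operatorname{conv}E)/(4\Delta^2)\big)\le1/\mathbb P(X\in E).$$

Put $G(t)=\mathbb E(g_1-t)_+^2$, so that $G(t)\le\frac12e^{-t^2/2}$ for $t\ge0$. The Donoho–Tanner threshold for nonnegative signals [12] is $n\psi(p)$, where
$$\psi(p)=\min_{t\ge0}\big[p(1+t^2)+(1-p)G(t)\big].$$
One has $\psi(p)\sim2p\log(1/p)$ as $p\to0$. The minimizer $\tau>0$ satisfies
$$p\tau=(1-p)\,\mathbb E(g_1-\tau)_+. \tag{7}$$

### B. Main results

The first lemma joins many objectives of the form (2) into one convex function, in such a way that the signal selects its own shift. Ordering the pieces by rapidly growing multipliers is an idea from Afriat's construction of utility functions [13].

Fix weights $0<\omega_i\le W$ and, for each integer $\ell\ge-1$, a list $U_\ell\subset\{1,\dots,n\}$. Let the shift $\sigma_\ell$ have entries $1-\omega_i/W$ on $U_\ell$ and $0$ elsewhere. Choose an integer $\Lambda>W(\|\phi\|_1+n)+1$ and define
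$$F_\ell(z)=W\big(\|z\|_1-\langle\sigma_\ell,z\rangle\big),\qquad f(z)=\max_{-1\le\ell\le\Lambda}\Lambda^\ell\big(F_\ell(z)-\ell\big). \tag{8}$$
We call $N=\langle\omega,x^\star\rangle$ the *level* of the signal.

**Lemma 1.** *Suppose that*
$$\text{for every integer }\ell>N-2,\quad I\subset U_\ell\ \text{ or }\ F_\ell(x^\star)\le\ell. \tag{9}$$
*Then there is an integer $\ell\in(N-2,N)$ such that $I\subset U_\ell$ and, for all $t\ge0$,*
$$\delta(\mathcal T_f)\le\sum_{i\in I}(1+t^2\omega_i^2)+\sum_{j\in U_\ell\setminus I}G(t\omega_j)+2nG(tW). \tag{10}$$

*Proof.* Since $x^\star\ge0$,
$$F_\ell(x^\star)=\sum_{i\in U_\ell}\omega_ix_i^\star+W\sum_{i\notin U_\ell}x_i^\star\ge N,$$
with equality if $I\subset U_\ell$. Let $\ell_0=\lfloor N\rfloor-1$. At $x^\star$, the term of (8) with index $\ell_0$ is at least $\Lambda^{\ell_0}$. Each earlier term is at most $\Lambda^{\ell_0-1}(W\|x^\star\|_1+1)<\Lambda^{\ell_0}$. So the maximum is positive and is attained at some $\ell\ge\ell_0>N-2$. By (9), $I\subset U_\ell$, and hence $\ell<F_\ell(x^\star)=N$.

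The function $f$ dominates this term and agrees with it at $x^\star$, so $\mathcal T_f\subset\mathcal T_{F_\ell}$. The set $\partial F_\ell(x^\star)$ is a product of intervals. Its factor is $\{\omega_i\}$ for $i\in I$, contains $[-W,\omega_j]$ for $j\in U_\ell\setminus I$, and is $[-W,W]$ elsewhere. Now apply (6). ∎

**Theorem 1.** *Let $b\ge4$ be an integer and $\phi_i=nb^i$. There is a real-valued convex $f$ such that every signal of the form (3) with $k\ge1$ nonzero entries satisfies*
$$\delta(\mathcal T_f)\le k\Big(1+\frac{18}{b^2}\log\frac{nb^2}{k}\Big).$$

*Proof.* Take $\omega_i=1$ and $W=b/3$. Put $\ell'=\lfloor(\ell+n+2)/n\rfloor$, and let $U_\ell$ consist of those $i$ for which the digit of $b^i$ in the base-$b$ expansion of $\ell'$ is nonzero. With $c=\sum_{i\in I}b^i$, we have $|N-nc|\le n$.

We check (9). If $\ell>N-2$, then $\ell'\ge c$. Suppose that $I\not\subset U_\ell$. Let $i$ be the largest element of $I\setminus U_\ell$, and put $c_+=\sum_{j\in I,\,j>i}b^j$. Every integer in $[c_++b^i,c_++b^{i+1})$ has a nonzero digit at $b^i$. Hence $\ell'\ge c_++b^{i+1}$, which gives
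$$\ell\ge n(c_++b^{i+1}-3).$$
On the other hand, $\sum_{j\le i}b^j\le\frac43b^i$ gives
$$F_\ell(x^\star)\le n\big(c_++\tfrac49b^{i+1}+\tfrac b3\big).$$
Since $\frac59b^2\ge3+\frac b3$, condition (9) follows.

For $\ell\in(N-2,N)$ we have $c\le\ell'\le c+3$, so $U_\ell=I$. Thus (10) gives $\delta(\mathcal T_f)\le k(1+t^2)+ne^{-t^2W^2/2}$. Take $t^2W^2=2\log(nW^2/k)$. ∎

*Remark 1.* The same function serves all supports. For $b=n$ the bound is $k+o(1)$. Lemma 4 below shows that $\delta(\mathcal T_f)\ge k-1$ almost surely for every regularizer.

In a general template the scales need not be separated, and carries can mix the digits of the level. The next construction controls them.

**Lemma 2.** *Let $s\ge\log n$. For every template there is a real-valued convex $f$ such that w.h.p.*
$$\delta(\mathcal T_f)\le(2+o(1))H+Cs\log\log n,$$
*where $C$ is an absolute constant.*

*Proof.* **Construction.** Set
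$$b=n^2,\qquad K=\lceil\log n\rceil,\qquad W=1+\sqrt{2\log n},\qquad u=nW+2.$$
Call $\beta_i=\lfloor\log_b\phi_i\rfloor$ the *band* of $i$, and put
$$\nu_i=\#\{j:|\beta_j-\beta_i|\le K\},\qquad M_i=\min\{\nu_i,1/p\}.$$
Since $\phi_i\ge b^{\beta_i}$, we can choose
$$\omega_i\in\big(\sqrt{2\log M_i},\ \sqrt{2\log M_i}+1\big]$$
so that $\omega_i\phi_i$ is a positive integer multiple of $b^{\beta_i}$. Note that $\omega_i\le W$.

Call $i$ *light* if $\beta_i\ge1$ and $p\nu_i\le1$. The list $U_\ell$ consists of all indices that are not light, together with the light indices $i$ for which
$$(\ell+u)\bmod b^{\beta_i+K+1}\ \ge\ b^{\beta_i}.$$
Let $f$ be given by (8). Put $c=\sum_{i\in I}\omega_i\phi_i$, so that $|N-c|\le nW$. For large $n$ and every $\beta\ge-1$,
$$u\le b/8,\qquad W\sum_{j:\,\beta_j\le\beta}(\phi_j+1)\le b^{\beta+2}/8. \tag{11}$$

**Verification of (9).** Let $i$ be light. By independence and the AM–GM inequality, the probability that each of the bands $\beta_i+1,\dots,\beta_i+K$ contains an active index is at most $(p\nu_i/K)^K\le K^{-K}$. Since $nK^{-K}\to0$, we may assume that this happens for no light $i$.

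Let $\ell>N-2$, so that $\ell+u>c$. Suppose that $I\not\subset U_\ell$, and choose $i\in I\setminus U_\ell$ with the highest band $\beta$. This index is light, so some band $\beta+k$ with $1\le k\le K$ has no active index. The higher bands contribute a multiple of $b^{\beta+k+1}$ to $c$. By (11), the lower bands contribute between $b^\beta$ and $b^{\beta+k+1}/8$. With $\Theta=b^{\beta+K+1}$, it follows that
$$b^\beta\le c\bmod\Theta\le\Theta-\tfrac78b^{\beta+2}.$$
But $(\ell+u)\bmod\Theta<b^\beta$. So $\ell+u$ is at least the first multiple of $\Theta$ above $c$, and $\ell+u\ge c+\frac78b^{\beta+2}$. By (11) and the choice of $i$,
$$F_\ell(x^\star)\le N+\tfrac18b^{\beta+2}\le c+u+\tfrac18b^{\beta+2}\le\ell.$$

**Size of the list.** For $\ell\in(N-2,N)$ we have $c<\ell+u<c+2u$. Suppose that $j$ is light and that no active index lies within $K$ bands of it. Then (11) gives $c\bmod b^{\beta_j+K+1}\le b^{\beta_j}/8$ and $2u\le b^{\beta_j}/4$. Hence $j\notin U_\ell$.

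Let $V$ be the set of all other indices, so that $U_\ell\subset V$. Inequality (10) with $t=1$ gives
$$\delta(\mathcal T_f)\le Y+\sum_{j\in V}\frac1{M_j}+1,\qquad Y=\sum_{i\in I}(1+\omega_i^2).$$
If $p\nu_j>1$, then $1/M_j=p$. If $j$ is light, then $\mathbb P(j\in V)\le p\nu_j=pM_j$. The remaining indices lie in band $0$ and have $M_j=\nu_j$, so together they contribute at most 1. The middle sum therefore has mean at most $s+1$, and it is at most $s\log\log n$ w.h.p.

**The main term.** We have
$$\sum_i\frac{\nu_i}{n_i}=\sum_j\ \sum_{i:\,|\beta_i-\beta_j|\le K}\frac1{n_i}=O(n\log^2n),$$
because each inner sum is at most the number of octaves that meet $2K+1$ consecutive bands. Also $\nu_i\ge n_i$. By Jensen's inequality,
$$p\sum_i\log M_i\le H+p\sum_i\log\frac{\nu_i}{n_i}\le H+O(s\log\log n).$$
Using $2v\le v^2/\log\log n+\log\log n$ with $v=\sqrt{2\log M_i}$, we obtain
$$\mathbb EY\le(2+o(1))H+O(s\log\log n).$$
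Finally, $\operatorname{Var}Y\le(1+W^2)\mathbb EY=O(s\,\mathbb EY)$. Chebyshev's inequality gives $Y\le\mathbb EY+o(\mathbb EY+s\log\log n)$ w.h.p. ∎

We now show that no regularizer extracts more from the template.

**Lemma 3.** *Let $s\ge\log n$ and $H/s\to\infty$. For every regularizer $f$, w.h.p. $\delta(\mathcal T_f)\ge(2-o(1))H$.*

*Proof.* Fix $\varepsilon,\eta\in(0,1/10)$ and condition on $a$. Constants written $C'$ depend only on $\varepsilon$ and $\eta$. Since $H\le s\log(1/p)$, we have $p\to0$.

**Blocks.** Divide each octave into at most $Q=\lceil\log5/\log(1+\varepsilon)\rceil$ cells, within each of which the $a_i$ differ by a factor of at most $1+\varepsilon$. Divide each cell into as few blocks of size at most $\eta/p$ as possible. Let $B_i$ be the block containing $i$. For an octave $O$, the sum $\sum_{i\in O}1/|B_i|$ counts its blocks, so
$$\frac1{|O|}\sum_{i\in O}\frac1{|B_i|}\le\frac Q{|O|}+\frac{2p}\eta\le\frac{Q+2/\eta}{\min\{|O|,1/p\}}.$$
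By Jensen's inequality,
$$H':=p\sum_i\log|B_i|\ge H-C's=(1-o(1))H.$$

Call a block $B$ *good* if it contains exactly one active index $i$, and at least $\eta|B|$ indices $j\in B$ satisfy
$$f(x^\star-a_ie_i+a_je_j)\le f(x^\star). \tag{12}$$
Condition on the signal outside $B$ and on $|I\cap B|=1$. There are then $|B|$ equally likely signals. Ordering them by the value of $f$ shows that $B$ fails to be good with probability at most $\eta$. Also, given that $i\in B$ is active, the probability of a second active index in $B$ is at most $p|B|\le\eta$. Therefore
$$\mathbb E\sum_{i\in I:\ B_i\text{ not good}}\log|B_i|\le2\eta H'.$$
The full sum $\sum_{i\in I}\log|B_i|$ has mean $H'$ and variance at most $H'\log n=o(H'^2)$. By the inequalities of Markov and Chebyshev, with probability at least $1-2\eta/\varepsilon-o(1)$,
$$\sum_{B\text{ good}}\log|B|\ge(1-\varepsilon-o(1))H. \tag{13}$$

**The contribution of a good block.** Let $B$ be good, with active index $i$, and put $\mathcal C_B=\mathcal T_f\cap\mathbb R^B$. By (12), this cone contains $(a_j/a_i)e_j-e_i$ for at least $\eta|B|-1$ indices $j\ne i$.

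Suppose that $|B|$ is large. From these indices form $q=\lceil1/\varepsilon\rceil$ disjoint groups of size $r=\lfloor(\eta|B|-1)/q\rfloor$. In each group choose the $j$ that maximizes $a_jg_j$, and let $h\in\mathcal C_B$ be the average of the $q$ corresponding vectors. Then
$$\|h\|_2^2\le1+4\varepsilon,\qquad \mathbb E\langle g,h\rangle\ge\frac{\mathbb E\max_{j\le r}g_j}{1+\varepsilon},$$
where the second bound is the Sudakov–Fernique inequality. We have $\langle g,h\rangle\le\|h\|_2\|\Pi_{\overline{\mathcal C_B}}\,g\|_2$ and $\mathbb E\max_{j\le r}g_j\sim\sqrt{2\log r}$. Hence, for good blocks of any size,
$$\delta(\mathcal C_B)\ge2(1-7\varepsilon)\log|B|-C'.$$

**Summation.** The convex cone $\mathcal T_f$ contains the orthogonal product of the cones $\mathcal C_B$. There are at most $|I|$ good blocks, and $|I|\le2s$ w.h.p. Together with (13), this gives $\delta(\mathcal T_f)\ge2(1-9\varepsilon)H$ with probability at least $1-2\eta/\varepsilon-o(1)$. Let $\eta\to0$ and then $\varepsilon\to0$. ∎

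Lemmas 2 and 3, together with Proposition 1, give the main theorem.

**Theorem 2.** *In the model (3), assume $s\ge\log n$ and $H/(s\log\log n)\to\infty$. Fix $\varepsilon>0$.*

*(a) If $m\ge(2+\varepsilon)H$, some regularizer of the form (8) recovers $x^\star$ w.h.p.*

*(b) If $m\le(2-\varepsilon)H$, every regularizer fails to recover $x^\star$ w.h.p.*

*Remark 2.* The entropy of $I$ given the counts $|I\cap O|$ is $\sum_O\mathbb E\log\binom{|O|}{|I\cap O|}=H+O(s)$. Indeed, $\log\binom vk=k\log(v/k)+O(k)$, and a binomial variable $S$ with mean $\mu$ satisfies $\mu\log\max\{1,\mu\}\le\mathbb E[S\log S]\le\mu\log(1+\mu)$.

*Remark 3.* Since $\sum_i1/n_i=L$, Jensen's inequality gives
$$H\ge s\log\frac n{s+L}. \tag{14}$$
If the coordinates are spread evenly over the $L$ octaves, then $n_i\le2n/L$, and (14) is an equality up to $s\log4$.

*Remark 4.* Theorem 1 and Lemma 2 bound the tangent cone itself, and $\delta$ is within 1 of the squared Gaussian width [10]. By [1, Theorem 1 and Remark 1], the same regularizers therefore give stable recovery under bounded noise from independent, centered, isotropic sub-Gaussian rows. The sample size grows by a factor depending on the sub-Gaussian norm. Our lower bounds on $m$ are for Gaussian matrices only.

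It remains to locate maximizing correlation on this scale. The next lemma is the only place where the density of $a$ is used.

**Lemma 4.** *For every regularizer, almost surely on $\{I\ne\emptyset\}$, the cone $\overline{\mathcal T_f}$ contains a subspace of $\mathbb R^I$ of dimension $|I|-1$.*

*Proof.* Fix $I$ and restrict $f$ to $\mathbb R^I$. If $f(x^\star)=\infty$, then $\mathcal T_f=\mathbb R^n$. Otherwise, almost surely, $x^\star$ is an interior point of the domain at which the restriction is differentiable. If the gradient is nonzero, $\overline{\mathcal T_f}$ contains a half-space of $\mathbb R^I$. If it is zero, $x^\star$ belongs to the convex set of minimizers of the restriction. The boundary of that set is null, so almost surely $\mathcal T_f\supset\mathbb R^I$. ∎

We write $P$ for the orthogonal projection onto this subspace.

**Theorem 3.** *In the model (3), assume $\min\{s,n-s\}\to\infty$. Fix $\varepsilon>0$.*

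*(a) If $m\ge(1+\varepsilon)n\psi(p)$, then (2) with $\sigma=(1-\eta)\operatorname{sign}(\phi)$ recovers $x^\star$ w.h.p., for a suitable $\eta=\eta(n,p)\in(0,1)$.*

*(b) If $m\le(1-\varepsilon)n\psi(p)$, every real-valued separable regularizer fails w.h.p.*

*(c) If $m\le(1-\varepsilon)n\psi(p)$, $L=o(s)$, $s\ge\log n$, and $p$ is fixed or tends to zero, then every regularizer fails w.h.p.*

*Proof.* Write $D=n\psi(p)=s(1+\tau^2)+(n-s)G(\tau)$. In each part we estimate $\delta(\mathcal T_f)$ and then apply Proposition 1.

(a) Choose $\eta$ with $nG(\tau/\eta)\le1$, and use (6) with $t=\tau/\eta$. This gives $\delta(\mathcal T_f)\le|I|(1+\tau^2)+(n-|I|)G(\tau)+1$, which is $(1+o(1))D$ w.h.p.

(b) Let $f(z)=\sum_if_i(z_i)$. Relabel the coordinates so that $\alpha_i=f_i(1)-f_i(0)$ is nondecreasing. If $j<i$, $j\notin I$ and $i\in I$, then convexity and $a_i\ge1$ give
$$f(x^\star+e_j-e_i)-f(x^\star)\le\alpha_j-\alpha_i\le0.$$
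Thus $e_j-e_i\in\mathcal T_f$.

Fix $q$ and cut the coordinates into $q$ consecutive groups of nearly equal size. W.h.p. each group has $(1+o(1))s/q$ active and $(1+o(1))(n-s)/q$ inactive indices. Fix such a signal. For each $k<q$, set $h_j=(g_j-\tau)_+$ on the inactive indices of group $k$. Spread the negative of the sum of these entries evenly over the active indices of group $k+1$. Set the other entries to zero. Then $h\in\mathcal T_f$.

By (7), the entries of $h$ on the active indices of groups $2,\dots,q$ have mean $-(1+o(1))\tau$. Their variances sum to $O(q/s)(n-s)G(\tau)=o(D)$. The vector $h$ is independent of $g_I$, and
$$\mathbb E\big[2g_1(g_1-\tau)_+-(g_1-\tau)_+^2\big]=G(\tau)+2\tau\,\mathbb E(g_1-\tau)_+. \tag{15}$$
Insert $h+Pg\in\overline{\mathcal T_f}$ into the last expression in (5). Using (7) and (15), we get
$$\delta(\mathcal T_f)\ge|I|-1+\Big(1-\frac1q\Big)\big[(n-s)G(\tau)+2s\tau^2-s\tau^2\big]-o(D)\ge\Big(1-\frac1q-o(1)\Big)D.$$
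Since $q$ is arbitrary, (b) follows.

(c) If $p\to0$, then (14) gives $H\ge(1-o(1))s\log(1/p)$, and Lemma 3 applies. Now let $p$ be fixed. Define $d_i=-\tau$ for $i\in I$ and $d_j=(g_j-\tau)_+$ for $j\notin I$. By (7) and (15), w.h.p.
$$\mathbb E_g\|g-d-Pg\|_2^2=n-D+o(n).$$
Since $Pg\in\overline{\mathcal T_f}$, we have $\operatorname{dist}(g,\mathcal T_f)\le\|g-d-Pg\|_2+\operatorname{dist}(d,\mathcal T_f)$. By (5) and Markov's inequality, it suffices to prove
$$\mathbb E\operatorname{dist}^2(d,\mathcal T_f)=o(n), \tag{16}$$
where the expectation is over both $x^\star$ and $g$.

Fix $M>0$, and define $\tau'>0$ by $p\tau'=(1-p)\mathbb E\min\{(g_1-\tau)_+,M\}$. Let $d'$ equal $-\tau'$ on $I$ and $\min\{d_j,M\}$ off $I$. Then $\mathbb E\|d-d'\|_2^2/n\to0$ as $M\to\infty$, uniformly in $n$.

Condition on $a$, and fix an octave $O$ with $a_i\in[\rho,5\rho]$ for $i\in O$. Put
$$\theta=\min\{1,\tau'/M\},\qquad\theta_i=\frac{\theta\rho}{a_i},\qquad\kappa=\frac{\tau'}{\theta\rho(1-p)}.$$
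Obtain $x'$ from $x^\star$ by resampling each $\xi_i$, $i\in O$, independently with probability $\theta_i$. Let
$$\pi_O=\mathbb P\big(f(x')\le f(x^\star)\mid x^\star\big).$$

We claim that $\mathbb E\log(1/\pi_O)\le1$. The resampling can be performed in two identical reversible steps, with probabilities $1-\sqrt{1-\theta_i}$. Given the intermediate signal $Z$, the signals $x^\star$ and $x'$ are therefore independent and identically distributed. Hence $R=\mathbb P(f(x')\le f(x^\star)\mid x^\star,Z)$ satisfies $\mathbb P(R\le v)\le v$ for $v\in[0,1]$, and so $\mathbb E\log(1/R)\le1$. Since $\pi_O=\mathbb E[R\mid x^\star]$, the claim follows from Jensen's inequality.

Given $x^\star$, couple $x'$ with $g$ as follows. Active indices are resampled independently of $g$. An inactive $j\in O$ becomes active with conditional probability $d_j'/(\kappa a_j)$, which is at most 1. The mean of this probability is $p\theta_j$, so $x'$ has the required product law. Moreover,
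$$\kappa\,\mathbb E[x'-x^\star\mid x^\star,g]=d'_O,$$
where $d'_O$ is the restriction of $d'$ to $O$.

Let $E$ be the set of possible values of $x'$ with $f(x')\le f(x^\star)$. Then $\operatorname{conv}E-x^\star\subset\mathcal T_f\cap\mathbb R^O$. Jensen's inequality and Proposition 2 give
$$\mathbb E_g\operatorname{dist}^2(d'_O,\mathcal T_f\cap\mathbb R^O)\le\kappa^2\,\mathbb E_{x'}\operatorname{dist}^2(x',\operatorname{conv}E)\le100\kappa^2\rho^2\log(1/\pi_O).$$
The product $\kappa\rho$ depends only on $p$ and $M$. Summing over the octaves gives $\mathbb E\operatorname{dist}^2(d',\mathcal T_f)\le C(p,M)L=o(n)$. Letting $M\to\infty$ proves (16). ∎

### C. Geometrical Interpretation

Recovery depends only on the sublevel set of $f$ that passes through $x^\star$. The positive sublevel sets of (2) are dilates of one another, so they must all use the same shift. The sublevel sets of a general convex function are nested, but their shape can change from one level to the next.

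The function (8) uses this freedom. The digits of the level reveal which scales are occupied, and the piece selected at that level is steep along the unoccupied scales. Condition (9) says that a piece intended for a higher level does not interfere with the signal.

The same freedom does not distinguish entries of comparable size. Any function orders the possible positions of an active entry within a block, and the true position is rarely near the bottom of that order. Moving the entry to any lower position is then a descent direction. Together these directions contribute about $2\log|B|$ to the statistical dimension.

## III. Worked Examples

The thresholds below follow from the theorems. They are not simulation results.

**(a) Geometric template.** Let $p=0.1$ and $\phi_i=n\cdot100^i$. By Theorem 3(b), maximizing correlation, weighted $\ell_1$, $\ell_1$-$\ell_1$ and $\ell_1$-$\ell_2$ minimization all need at least $(\psi(0.1)-o(1))n\approx0.265n$ measurements. The regularizer of Theorem 1 succeeds w.h.p. with $0.103n$.

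**(b) Evenly spread template.** Let $s=n^\alpha$, and spread the entries evenly over $\lceil n^\beta\rceil$ octaves, where $0<\alpha,\beta<1$. Maximizing correlation has threshold $(2+o(1))(1-\alpha)s\log n$. By Theorem 2 and Remark 3, the best regularizer has threshold
$$(2+o(1))\big(1-\max\{\alpha,\beta\}\big)s\log n.$$
There is a first-order gain exactly when $\beta>\alpha$.

**(c) One entry per octave.** Let $\phi_i=2^i$ and $s=n^\alpha$ with $0<\alpha<1$. Then $H=0$, and Lemma 2 gives recovery from $O(s\log\log n)$ measurements. Maximizing correlation needs order $s\log n$.

**(d) High precision without spread.** Let $\phi_i=n(4^{n+1}+4^i)$ and let $p$ be fixed. As in (a), the single number $\|x^\star\|_1$ determines the support. However, $L\le2$. By Theorem 3(c), no regularizer improves on maximizing correlation to first order.

## IV. Conclusion

For a prior that gives the nonzero values up to a bounded additive error, the best convex regularizer needs $(2+o(1))H$ Gaussian measurements whenever $s\ge\log n$ and $H\gg s\log\log n$. It can beat maximizing correlation by an unbounded factor. In the regimes of Theorem 3(c), a first-order gain requires a dynamic range exponential in the sparsity. Two questions remain open: the exact threshold when $p$ is fixed and $L$ is proportional to $n$, and the threshold when the magnitudes are known only up to a relative error.

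## References

[1] X. Zhang, W. Cui, and Y. Liu, "Compressed sensing with prior information via maximizing correlation," arXiv:1705.07695, 2017.

[2] X. Zhang, W. Cui, and Y. Liu, "Recovery of structured signals with prior information via maximizing correlation," *IEEE Trans. Signal Process.*, 2018; arXiv:1710.10062.

[3] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Optimal strategies, geometry, and bounds," arXiv:1408.5250, 2014.

[4] M. Díaz, M. Junca, F. Rincón, and M. Velasco, "Compressed sensing of data with a known distribution," arXiv:1603.05533, 2016.

[5] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022; arXiv:1903.10603.

[6] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

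[7] Y. Traonmilin, S. Vaiter, and R. Gribonval, "Is the 1-norm the best convex sparse regularization?" arXiv:1806.08690, 2018.

[8] A. K. Fletcher, S. Rangan, and V. K. Goyal, "On-off random access channels: A compressed sensing framework," arXiv:0903.1022, 2009.

[9] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[10] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[11] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[12] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[13] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, vol. 8, 1967.
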